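# The Power of Projected Cycle Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag and Jaakkola tightened the local polytope of a Markov random field by splitting each variable's labels into two groups and imposing cycle inequalities on the resulting bits. We determine how much this gains when the potentials come from a fixed finite family, hard constraints included, and the graph is arbitrary. For exact MAP inference, the projected cycle inequalities solve every family that any fixed level of the Sherali–Adams or Lasserre hierarchy solves. At most $nk$ of them are needed for $n$ variables with $k$ labels. For approximate inference, their integrality gap equals that of every fixed Sherali–Adams level. When feasibility can be decided by local consistency, no polynomial-size outer bound has a smaller gap. The approximation results allow evidence and assume a condition on the hard constraints, which holds for all binary models and several standard non-binary classes.

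## 1 Introduction

Finding the most probable (MAP) assignment of a Markov random field (MRF) is a linear program over the marginal polytope. Practical algorithms replace this polytope by an outer bound, most often the local consistency polytope. Sontag and Jaakkola [18] obtained a tighter bound by projecting onto binary models and pulling back the cycle inequalities of the cut polytope [1]. They proved that the improvement is strict, but left its extent open.

Later methods enforce joint consistency on clusters of variables [19]. Taken to their limit, these give the Sherali–Adams hierarchy, whose polytopes can be much smaller. A cycle inequality sees only one bit of each variable, so one would expect some families of potentials to require clusters.

We show that no family requires them for exact inference (Theorem 2). We also show that they do not improve the worst-case approximation ratio, and that larger polynomial-size linear programs do not either, under the conditions of Theorem 5. In both cases a linear number of cutting planes suffices, and they can be chosen by looking only at the hard constraints.

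Hard constraints are the source of the difficulty. Without them, local consistency is already known to match the hierarchy in the worst case [5, 9, 12]. With them it does not, and the usual device of adding noise to a fractional solution is unavailable. We identify what local consistency misses: hard constraints can transport an event $x_i\in A$ without loss along a walk in the graph, and different routes can disagree. Projected cycle inequalities forbid this disagreement.

## 2 Background

**Models.** Let $D=\{0,\dots,k-1\}$. A *language* $\Gamma$ is a finite set of functions $D^m\to\mathbb Q\cup\{\infty\}$, each of arity at most $s$. A *model* $I$ over $\Gamma$ has $n$ variables and distribution $p(x)\propto e^{-E(x)}$, where
$$E(x)=\sum_c\theta_c(x_c).$$
Each factor $\theta_c$ is a member of $\Gamma$, applied to a tuple of variables and multiplied by a nonnegative rational weight, with $0\cdot\infty=\infty$. We also write $c$ for the set of its variables, and assume every variable occurs in a factor. Infinite entries are *hard constraints*. An assignment is *feasible* if its energy is finite, and $\mathrm{OPT}(I)=\min_xE(x)$. The language *has evidence* if it contains the hard constraint $x=a$ for every $a\in D$.

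**Relaxations.** The polytope LOCAL consists of distributions $\mu_i$ and $\mu_c$ that agree on single variables and vanish on forbidden entries. We write $E(\mu)$ for the expected energy. For $r\ge s$, the Sherali–Adams relaxation $\mathrm{SA}_r$ asks for consistent distributions, respecting the hard constraints, on all sets of at most $r$ variables. The minimum of $E(\mu)$ over a relaxation $Q$ is $\mathrm{val}_Q(I)$. We call $Q$ *exact* for $\Gamma$ if $\mathrm{val}_Q(I)=\mathrm{OPT}(I)$ for all models over $\Gamma$.

**Cycle inequalities.** Take distinct variables $i_1,\dots,i_\ell$ with $\ell\ge2$, and factors $c_t\ni i_t,i_{t+1}$, where $i_{\ell+1}=i_1$. Choose sets $A_t\subseteq D$ and let $y_t=[x_{i_t}\in A_t]$. The projected cycle inequality is
$$\sum_{t<\ell}\mu_{c_t}(y_t\ne y_{t+1})+\mu_{c_\ell}(y_\ell=y_1)\ \ge\ 1.\tag{1}$$
For pairwise models this is inequality (5) of [18], whose other sign patterns arise by complementing sets. Let CYCLE be LOCAL together with all inequalities (1).

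For $r\ge\max(3,s)$, $\mathrm{SA}_r$ implies (1), because disagreement probabilities then obey the triangle inequality. The full projection graph of [18] gives a relaxation between CYCLE and $\mathrm{SA}_r$, so our results also hold for it.

**Polymorphisms.** An operation $f:D^m\to D$ is a *polymorphism* if, applied coordinatewise, it preserves the finite-valued tuples of every $\phi\in\Gamma$. These operations form $\mathrm{Pol}(\Gamma)$. A *fractional polymorphism* is a distribution $\omega$ on $m$-ary polymorphisms such that
$$\mathbb E_{f\sim\omega}\,\phi(f(\sigma^1,\dots,\sigma^m))\le\frac1m\sum_j\phi(\sigma^j)$$
for all $\phi\in\Gamma$ and all tuples $\sigma^j$. The operations that occur in fractional polymorphisms form $\mathrm{supp}(\Gamma)$.

Both sets are *clones*: they contain the projections and are closed under composition. If $\Gamma$ has evidence, their members are *idempotent*, meaning $f(x,\dots,x)=x$. A *weak near-unanimity* (WNU) operation satisfies $f(y,x,\dots,x)=\dots=f(x,\dots,x,y)$. A clone has *bounded width* if it contains WNU operations of all arities $m\ge3$.

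For $\mu\in\mathrm{LOCAL}$, let $f(\mu)\in\mathrm{LOCAL}$ be the result of applying $f$ to $m$ independent samples from each $\mu_i$ and $\mu_c$. Then $\mathbb E_{f\sim\omega}E(f(\mu))\le E(\mu)$.

**Supports and walks.** A *support* $R$ consists of nonempty sets $R_i\subseteq D$ and $R_c\subseteq D^c$ such that $R_c$ projects onto $R_i$ for each $i\in c$. The nonzero entries of any $\mu\in\mathrm{LOCAL}$ form a support. Its closure under a clone of polymorphisms is the support of a finite mixture of points $f(\mu)$.

A *step* is a triple $(i,c,j)$ with $i\ne j$ in $c$. A *walk* is a sequence of consecutive steps. We write $pq$ for concatenation and $p^{-1}$ for reversal. A *realization* chooses a tuple of $R_c$ for each step, so that consecutive tuples agree on the variable where the steps meet. It is *closed at $a$* if it starts and ends with label $a$.

**Known results.** We use four published facts.

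- **(F1)** Some $\mathrm{SA}_r$ is exact for $\Gamma$ if and only if $\mathrm{supp}(\Gamma)$ has bounded width [21]. Otherwise even the Lasserre hierarchy needs linearly many levels [22]. In the bounded width case there is a unary $e\in\mathrm{supp}(\Gamma)$ such that the restriction $\Gamma'$ of $\Gamma$ to $e(D)$, with evidence added, has $\mathrm{supp}(\Gamma')$ of bounded width [21, Lemma 3.7].
- **(F2)** If $\Gamma$ has evidence and $\mathrm{supp}(\Gamma)$ has bounded width, then $\Gamma$ has a *cyclic* fractional polymorphism: one of arity at least two whose operations are invariant under cyclic shifts of their arguments [11, 15]. For any language with a cyclic fractional polymorphism, LOCAL becomes exact once each variable is restricted to the labels it takes in feasible assignments [11].
- **(F3)** Let a support $R$ be closed under an idempotent clone of bounded width. Suppose that for all $i$, all $a\in R_i$ and all walks $p,q$ from $i$ to $i$, some $(pq)^tp$ has a realization closed at $a$. Then some assignment has $x_c\in R_c$ for all $c$ [14].
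- **(F4)** Every nonempty relation preserved by $\mathrm{Pol}(\Gamma)$ is definable from the hard constraints of $\Gamma$ and equality, using conjunction and auxiliary variables [8].

## 3 Cutting-plane algorithm

**Definition 1.** A step $(i,c,j)$ *carries* $A\subseteq R_i$ to $B\subseteq R_j$ if $[\sigma_i\in A]=[\sigma_j\in B]$ for all $\sigma\in R_c$. A walk carries $A$ to $B$ if its steps do so in succession. The support $R$ is *untwisted* if a closed walk can carry a set only to itself. It is *coherent* if it is untwisted and, whenever a walk carries $A\subseteq R_i$ to $B\subseteq R_j$, every step $(i,c,j)$ does too.

**Lemma 1.** *If $R$ is not coherent, there is an inequality (1) that forces some tuple of $R$ to zero in every point supported in $R$. If $R$ is twisted, the inequality can be chosen to force a label to zero. In particular, every point of CYCLE has coherent support.*

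*Proof.* Suppose $R$ is twisted, and take a shortest closed walk carrying some $A\subseteq R_i$ to $B\ne A$. By minimality, a proper closed subwalk would carry its set to itself and could be deleted. So the walk is a simple cycle. Use the carried sets in (1). On points supported in $R$, all terms but the last vanish, and the last is $1-\mu_i(A\triangle B)$. The inequality therefore says $\mu_i(A\triangle B)=0$.

Now suppose $R$ is untwisted, and a walk carries $A\subseteq R_i$ to $B\subseteq R_j$ while $(i,c,j)$ does not. Delete closed subwalks to get a simple path, and close it with $c$. Then (1) says $\mu_c([x_i\in A]=[x_j\in B])=1$, which excludes a tuple of $R_c$. $\square$

**Algorithm 1** Cutting planes chosen from the support

---
1: $P\leftarrow\mathrm{LOCAL}$
2: **while** $P\ne\emptyset$ and the union $R$ of the supports of its points is not coherent
3: &emsp; intersect $P$ with the inequality of Lemma 1
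4: **return** $\min_{\mu\in P}E(\mu)$

---

The support $R$ is found by linear programming. The inequality is found by breadth-first search on the pairs $(i,A)$, of which there are at most $n2^k$. Every iteration removes a tuple, so there are at most $k^s$ iterations per factor. The *short version* of the algorithm stops as soon as $R$ is untwisted, and adds at most $nk$ inequalities.

Points with support exactly $R$ are dense in $P$. It therefore suffices to study individual points with untwisted or coherent support.

Call a closed walk *$R$-full* if every tuple of $R$, at every step, lies on a closed realization.

**Lemma 2.** *Let $\mu\in\mathrm{LOCAL}$ have untwisted support $R$. For all walks $p,q$ from $i$ to $i$, the walk $(pq)^tp$ is $R$-full for large $t$. Moreover, the closure of $R$ under a clone and the image of $R$ under a map $D\to D$ are untwisted.*

*Proof.* If $B$ is the set of labels reachable from $A$ across a step $(i,c,j)$, then $\mu_j(B)\ge\mu_i(A)$. Equality holds exactly when the step carries $A$ to $B$.

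Let $A_t$ be the set reachable from $a\in R_i$ along $(pq)^t$. The measures $\mu_i(A_t)$ are nondecreasing, hence eventually constant. Since $R$ is untwisted, $A_t$ is then a fixed set $[a]$ that both $p$ and $q$ carry to itself. They also carry its complement to itself, so $a\in[a]$.

If $b\in[a]$, then $[b]\subseteq[a]$. Also $a\in[b]$, because $b$ cannot be reached from outside $[b]$. Thus the sets $[a]$ partition $R_i$. Realizations of $p$ and $q$ begin and end in the same class, and some $(pq)^{t_0}$ joins any two labels of a class.

Let $t>2t_0$, and extend a given tuple at a given step to a realization of $(pq)^tp$. Some block $(pq)^{t_0}$ avoids that step, and by symmetry we may assume it comes later. Keep the realization up to the block. Realize the part after the block backwards from the starting label. The two loose ends lie in the same class, so the block joins them. This proves fullness.

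For the last statement, take $q=p^{-1}$. Then $(pp^{-1})^tp$ has a closed realization at every label. Applying operations to realizations shows that the same holds in the closure and in the image. If $p$ carries $A$ to $B$ there, so does $(pp^{-1})^tp$, and the closed realizations give $A=B$. $\square$

## 4 Exact MAP inference

One might hope to apply (F2) directly, but cycle inequalities do not remove all infeasible labels. The binary constraints $x\le y_1$, $x\le y_2$, $x\le y_3$ and $y_1y_2y_3=0$ force $x=0$. Yet the pairwise marginals of three fair independent bits and their product $x$ satisfy (1), and the ternary factor can match them with the uniform distribution on even-parity tuples. We will instead apply (F2) to auxiliary models in which every supported label is feasible.

**Theorem 1.** *Suppose $\mathrm{supp}(\Gamma)$ has bounded width. If $\mu\in\mathrm{LOCAL}$ has untwisted support, then $\mathrm{OPT}(I)\le E(\mu)$.*

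*Proof.* Let $R$ be the closure of the support of $\mu$ under $\mathrm{supp}(\Gamma)$. It is untwisted by Lemma 2. Let $P$ be the set of points of LOCAL supported in $R$, and let $F$ be the face of $P$ minimizing $E$. Choose rational points $\mu^1\in P$ and $\mu^2\in F$ of maximal support. The support of $\mu^1$ is $R$. Call the support of $\mu^2$ $Z$.

For a fractional polymorphism $\omega$, the points $f(\mu^2)$ lie in $P$ and their average energy is at most the minimum. Each therefore lies in $F$, so $Z$ is closed under $\mathrm{supp}(\Gamma)$. Since $P$ is defined by equations and nonnegativity, $F$ consists of all points of $P$ supported in $Z$. It suffices to find an assignment in $Z$.

We may assume that $\Gamma$ has evidence. Indeed, with $e$ from (F1), the point $(1-\varepsilon)e(\mu^2)+\varepsilon e(\mu^1)$ has untwisted support $e(R)$ and energy at most $E(\mu)+O(\varepsilon)$. The theorem for $\Gamma'$ then implies the theorem for $\Gamma$. By (F2), we may now fix a cyclic fractional polymorphism $\omega$.

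*Step 1: energies that vanish on $Z$.* We construct functions $\psi_c\ge0$ that admit $\omega$, are finite exactly on $R_c$, and vanish exactly on $Z_c$.

Choose a finite set $\Omega=\Omega_1\sqcup\Omega_2$ and maps $u_i:\Omega\to R_i$ and $u_c:\Omega\to R_c$ whose empirical distributions on $\Omega_h$ are $\mu^h_i$ and $\mu^h_c$. Let $G=\mathrm{Sym}(\Omega_1)\times\mathrm{Sym}(\Omega_2)$. Local consistency gives $\pi_{ci}\in G$ with $u_c(t)_i=u_i(\pi_{ci}t)$ for all $t$.

Form a cover of $I$ with variables $(i,g)$ and factors $(c,g)$, for $g\in G$. The factor $(c,g)$ acts on the variables $(i,\pi_{ci}g)$, $i\in c$. Its energy is $\theta_c$ on $R_c$ and $\infty$ elsewhere. This energy admits $\omega$ because $R_c$ is closed.

Averaging a feasible assignment of the cover over $G$ gives a point of $P$ and divides the energy by $|G|$. Conversely, for $t\in\Omega_h$, the assignment $x(i,g)=u_i(gt)$ gives the factor $(c,g)$ the tuple $u_c(gt)$, and has energy $|G|E(\mu^h)$. Hence the minimum energy of the cover is $|G|E(\mu^2)$, and its minimizers use only tuples of $Z$. At the factor $(c,\mathrm{id})$, every tuple of $R_c$ occurs in a feasible assignment, and every tuple of $Z_c$ occurs in a minimizer.

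Let $\psi_c(\sigma)$ be the minimum energy of the cover with $\sigma$ at $(c,\mathrm{id})$, minus $|G|E(\mu^2)$. Sums, partial minimization and additive constants preserve fractional polymorphisms, so $\psi_c$ has the required properties.

*Step 2: cacti.* A *piece* is either one copy of a factor, or the ring of a nonempty $R$-full walk. The ring has a fresh copy of a factor for each step, and cyclically consecutive copies share the variable where their steps meet. A *cactus* is obtained by gluing finitely many pieces along a tree, each gluing identifying two copies of the same variable.

In a piece, every label in $R_i$ at every copy of $i$ extends to an assignment in $R$. For rings, this follows from fullness. The same then holds in a cactus. Give the cactus the energies $\psi_c$. By (F2), LOCAL is exact for this model. Copying $\mu^2$ onto it gives a point of energy zero. So **every cactus has an assignment in $Z$**.

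*Step 3: returning to $I$.* Let $B_i$ consist of the labels $a$ such that, in every cactus and at every copy of $i$, the label $a$ extends to an assignment in $Z$. For each $a\notin B_i$ choose a cactus witnessing this, and glue these cacti at their distinguished copies of $i$. If there is no such $a$, take any cactus containing $i$. The result is a rooted cactus $J_i$ whose assignments in $Z$ take exactly the values $B_i$ at the root. Thus $B_i$ is nonempty and closed under $\mathrm{supp}(\Gamma)$.

Let $Z'_i=B_i$ and $Z'_c=Z_c\cap\prod_{i\in c}B_i$. Take any piece and attach a copy of $J_j$ at every copy of every variable $j$. Each $a\in B_i$ extends over the resulting cactus, and so extends over the piece within $Z'$.

For single factors, this shows that $Z'$ is a support. For rings, it shows that every $R$-full walk at $i$ has a realization in $Z'$ closed at $a$. Lemma 2 and (F3) now give an assignment in $Z'\subseteq Z$. $\square$

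**Theorem 2.** *For every finite language $\Gamma$, the following are equivalent.*

1. *The short version of Algorithm 1, which adds at most $nk$ inequalities, is exact.*
2. *CYCLE is exact.*
3. *$\mathrm{SA}_r$ is exact for some $r$.*
4. *Some fixed level of the Lasserre hierarchy is exact.*
5. *$\mathrm{supp}(\Gamma)$ has bounded width.*

*Proof.* Inclusions between the relaxations give $1\Rightarrow2\Rightarrow3\Rightarrow4$. Fact (F1) gives $4\Rightarrow5$, and Theorem 1 gives $5\Rightarrow1$. $\square$

## 5 Generalization to approximate inference

In this section $\Gamma$ has evidence. Let $\mathbb D$ be the set $D$ with the operations $\mathrm{Pol}(\Gamma)$. This algebra depends only on the hard constraints. A *subalgebra* is a subset preserved by the operations, and a *congruence* is an equivalence relation preserved by them.

**Definition 2.** $\Gamma$ is *semisimple* if, in every subalgebra of $\mathbb D$, any two distinct labels are separated by a maximal proper congruence.

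Every binary language is semisimple. Section 6 gives other examples.

We will turn a point of CYCLE into a Sherali–Adams solution of a larger model. The natural local distributions on that model are only approximately consistent, and we must repair them without breaking a hard constraint. Linear dependencies among functions of feasible assignments could prevent this. The next lemma shows that there are no unexpected ones.

For a congruence $\alpha$ of a finite algebra $A$, let $V_\alpha\subseteq\mathbb R^A$ be the space of functions constant on the classes of $\alpha$. Let $V_\alpha^+=\sum_{\beta\supsetneq\alpha}V_\beta$, and let $W_\alpha$ be any complement of $V^+_\alpha$ in $V_\alpha$. Downward induction gives $V_\beta=\sum_{\alpha\supseteq\beta}W_\alpha$.

**Lemma 3.** *If $A$ is a finite idempotent algebra with a WNU operation of arity $m\ge3$, then $\mathbb R^A=\bigoplus_\alpha W_\alpha$.*

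*Proof.* For an upward closed set $U$ of congruences, let $C$ be the external direct sum of the $W_\alpha$ with $\alpha\in U$. Let $K$ be the kernel of the summation map $C\to\mathbb R^A$. Suppose the lemma fails. Choose $A$ smallest, and then $U$ minimal with $K\ne0$. Let $\beta_1,\dots,\beta_\ell$ be the minimal elements of $U$. By minimality,
$$\text{each coordinate projection }K\to W_{\beta_j}\text{ is injective.}\tag{2}$$

Grouping the components of a nonzero element of $K$ gives a function
$$f\in V_{\beta_1}\cap\sum_{j>1}V_{\beta_j},\qquad f\notin V_{\beta_1}^+.$$
In particular, $\ell\ge2$.

The join of the $\beta_j$ has only one class. Otherwise each class is a smaller subalgebra, where the lemma holds, so intersections of the spaces $V$ distribute over their sums. On each class, and hence on $A$, we would get $f\in\sum_{j>1}V_{\beta_1\vee\beta_j}\subseteq V^+_{\beta_1}$.

Since $\ell\ge2$, the congruences above any $\alpha\in U$ form a proper subset of $U$. So $V_\alpha$ embeds canonically in $C$.

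A *polynomial* of $A$ is a composition of its operations in which some arguments may be fixed. Polynomials preserve congruences. A unary polynomial $g$ therefore acts on $C$ by $g^*\xi=\sum_\alpha\xi_\alpha\circ g$, where each summand is taken in $V_\alpha\subseteq C$. This action respects composition and preserves $K$.

We claim that for every binary polynomial $h$, every $b\in A$ and every $\xi\in K$,
$$h(x,x)^*\xi=h(x,b)^*\xi+h(b,x)^*\xi.\tag{3}$$

First, $\xi'=h(x,b)^*\xi$ does not depend on $b$. Its $\beta_j$-component is determined by $\xi_{\beta_j}(h(x,b))$, which is unchanged when $b$ moves within a $\beta_j$-class. By (2), all of $\xi'$ is then unchanged, and such moves connect $A$. The same holds for $\xi''=h(b,x)^*\xi$.

Each $\xi_\alpha\circ h$ lies in $V_\alpha\otimes V_\alpha$. Put
$$\Xi=\sum_\alpha\xi_\alpha\circ h-\xi'\otimes1-1\otimes\xi''\ \in\ C\otimes C.$$
Evaluating either tensor factor at any $b\in A$ gives zero, because $\xi',\xi''\in K$. Hence $\Xi\in K\otimes K$. Its $(\beta_1,\beta_2)$-component vanishes, since no member of $U$ lies below both $\beta_1$ and $\beta_2$. By (2), $\Xi=0$.

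The space $\sum_{\alpha\in U}V_\alpha\otimes V_\alpha$ is the direct sum of the $W_\beta\otimes W_{\beta'}$ with $\beta\cap\beta'\in U$. Map it to $C$ by $f\otimes f'\mapsto ff'\in V_{\beta\cap\beta'}$. On each $V_\alpha\otimes V_\alpha$ this map is restriction to the diagonal. Applying it to $\Xi=0$ proves (3).

Let $w$ be the WNU operation and fix $b$. Let $g_S(x)$ be $w$ with $x$ in the positions $S$ and $b$ elsewhere. By (3), $g_{S\cup S'}^*=g_S^*+g_{S'}^*$ on $K$ for disjoint $S,S'$. The maps $g_{\{j\}}$ all equal one map $g$, and $g_{\{1,\dots,m\}}$ is the identity. So $g^*=\frac1m\,\mathrm{id}$ on $K$. But $g$ has only finitely many distinct powers, which forces $K=0$. $\square$

**Lemma 4.** *Suppose $\mathrm{Pol}(\Gamma)$ has bounded width. Consider a constraint network whose domains are quotients of subalgebras of $\mathbb D$, and whose constraints are preserved by the operations and have arity at most $s'$. For every set $T$ of at most $L=2r+s'+1$ variables, let $\nu_T$ be a distribution satisfying the constraints inside $T$. Assume that for some $0\le\eta<1$,*
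$$(1-\eta)\,\nu_{T'}\le\nu_T|_{T'}\le(1+\eta)\,\nu_{T'}\qquad(T'\subseteq T).\tag{4}$$
*Then there is a signed measure $\tau$ of total mass one on the solutions of the network, whose marginals satisfy $\|\tau_T-\nu_T\|_\infty\le C\eta$ for $|T|\le r$. The constant $C$ depends only on $k$ and $r$.*

*Proof.* Let $A_T$ be the closure of the support of $\nu_T$. By (4), $A_T$ projects onto $A_{T'}$.

We first show that any $a\in A_T$ with $|T|\le2r$ extends to a solution. For each constraint scope or single variable $e$, restrict to $e$ the members of $A_{T\cup e}$ that agree with $a$. These sets form a support, which is closed by idempotence. Given a label $b$ at $v$ in this support, follow any closed walk from $v$ through the sets $A_{T\cup\{v\}\cup e}$, keeping $a$ and $b$ fixed. This gives a realization closed at $b$. Take preimages in $D$ and apply (F3).

Now apply Lemma 3 to the algebra $A$ of all solutions. Take $W_\alpha$ to be the orthogonal complement of $V_\alpha^+$ for the standard inner product on $\mathbb R^{A/\alpha}$. Let $\alpha_T$ be the congruence of agreeing on $T$.

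If $\alpha\supseteq\alpha_T$ for some $T$ with $|T|\le r$, fix one such set $T(\alpha)$, and define $\tau$ on $W_\alpha$ as expectation under $\nu_{T(\alpha)}$. Set $\tau=0$ on all other $W_\alpha$. Since the sum is direct, this defines a linear functional on $\mathbb R^A$, that is, a signed measure. It has $\tau(1)=1$.

Let $|T|\le r$, and let $f=\sum_{\alpha\supseteq\alpha_T}f_\alpha$ be the indicator of an assignment to $T$. The decomposition depends only on $A/\alpha_T$, a set of size at most $k^r$, and on its family of congruences. So $\sum_\alpha\|f_\alpha\|_\infty$ is bounded in terms of $k$ and $r$.

The expectations of $f_\alpha$ under $\nu_T$ and $\nu_{T(\alpha)}$ are both within $\eta\|f_\alpha\|_\infty$ of its expectation under $\nu_{T\cup T(\alpha)}$. The latter is unambiguous because that distribution is supported on restrictions of solutions. Summing over $\alpha$ completes the proof. $\square$

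**Theorem 3.** *Suppose $\Gamma$ is semisimple and $\mathrm{Pol}(\Gamma)$ has bounded width. Let $\mu\in\mathrm{LOCAL}$ have coherent support for a model $I$. For all $r\ge s$ and $\varepsilon>0$, there is a model $I'$ over $\Gamma$, of the same total weight, with*
$$\mathrm{OPT}(I')\ge\mathrm{OPT}(I)-\varepsilon,\qquad\mathrm{val}_{\mathrm{SA}_r}(I')\le E(\mu)+\varepsilon.$$

*Proof.* Let $R^0$ be the support of $\mu$, and let $R$ be its closure under $\mathrm{Pol}(\Gamma)$. By mixing in points $f(\mu)$, choose $\bar\mu$ with support $R$ and $E(\bar\mu)\le E(\mu)+\varepsilon/2$.

*Step 1: merging equivalent information.* A *digit* of variable $i$ is the quotient map $h:R_i\to R_i/\alpha$ of a maximal proper congruence $\alpha$. For two digits within a factor $c$, the image of $R_c$ is a bipartite graph on their values. Its components induce a congruence on each side. By maximality, the graph is either connected or the graph of an isomorphism. In the second case, *join* the two digits. Distinct digits of one variable are never directly joined.

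A chain of joins from a digit $h$ of $i$ to a digit $h'$ of $j$ composes to an isomorphism $g$. In $R^0$, the corresponding walk carries $R_i^0\cap h^{-1}(b)$ to $R^0_j\cap h'^{-1}(gb)$ for every value $b$. If $i$ and $j$ belong to a factor $c$, possibly with $i=j$, coherence gives $gh(\sigma_i)=h'(\sigma_j)$ on $R^0_c$. Both sides are homomorphisms, so this holds on $R_c$. In particular, a chain from a digit to itself gives the identity.

We may therefore treat each connected class $z$ of digits as a single variable, with a distribution $\nu_z$ induced by $\bar\mu$. Each factor becomes a relation $S_c$ on the classes it meets, with a distribution $\nu_c$ of full support. Let $s'\ge1$ bound the arities. The projection of $S_c$ onto any two distinct classes is connected.

By semisimplicity, the digits of a variable determine its label. So $R_c\to S_c$ is a bijection, and every assignment to the classes that satisfies all the $S_c$ gives a feasible assignment of $I$. We regard $\theta_c$ as a function on $S_c$.

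*Step 2: a sparse lift.* Make $N$ copies of each class. For each $c$, place $\Delta N$ copies of $S_c$ on independent uniformly random tuples of copies of its classes. For an assignment $y$ to the copies, let $p_z$ be its empirical distribution on class $z$.

Fix $\delta>0$ and a large constant $\Delta$. Hoeffding's inequality and a union bound show that, with probability tending to one, the following holds for all $y$ and $c$. The empirical distribution of $y$ on the copies of $c$ is within $\delta$ of $\prod_zp_z$ in total variation.

For any fixed $g$, the expected number of cycles through at most $g$ factors is bounded as $N\to\infty$. Deleting $o(N)$ factors therefore leaves a network $H$ with no such cycles, and with the same property for $2\delta$. Divide the weight of $\theta_c$ equally among its remaining copies.

If $y$ solves $H$, sample the classes independently from the $p_z$. Each $S_c$ fails with probability at most $2\delta$. Conditioned on no failure, the expected energy is within $O(\delta)$ of the energy of $y$, with a constant depending only on $I$. For small $\delta$ we get $\mathrm{OPT}(H)\ge\mathrm{OPT}(I)-\varepsilon$.

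*Step 3: local distributions.* Put $r'=rs'$ and $L=2r'+s'+1$. Every forest of factors in $H$ carries a Markov distribution with marginals $\nu_c$.

Since the pairwise projections are connected, conditional expectation across a factor contracts mean-zero functions in $L^2$ by a fixed factor less than one. The joint law of the ends of a path through $\ell$ factors is therefore within a factor $1\pm\eta_\ell$ of the product law, entry by entry, where $\eta_\ell\to0$.

Let $T$ be a set of at most $L$ variables in a forest. The paths between them form at most $2L$ segments whose inner nodes are neither branch points nor members of $T$. From each segment with more than $\ell+2$ factors, remove $\ell$ consecutive inner factors. By the Markov property, each removal changes the law of $T$ by a factor within $1\pm\eta_\ell$. With $t=2L(\ell+2)$, we obtain:

> $(*)$ The set $T$ splits into clusters, each contained in a subtree with at most $t$ factors, and the law of $T$ is within a factor $(1\pm\eta_\ell)^{2L}$ of the product of the laws of the clusters.

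Apply $(*)$ first with one fixed $\ell$ such that $\eta_\ell\le1/2$. There are only finitely many possible cluster laws. So every nonzero probability in the law of $T$ is at least some $\gamma>0$, independent of the forest and of $H$.

Now take $\ell$ large and $g\ge L^2t$. Let $F(T)$ consist of $T$ and all factors on paths through at most $t$ factors between members of $T$. By the choice of $g$, this is a forest. Let $\nu_T$ be its marginal on $T$. When $T$ is the scope of a copy of $c$, this is $\nu_c$.

For $T'\subseteq T$, apply $(*)$ to $T'$ inside $F(T)$. Each cluster lies in one component of $F(T')$, and each such component has the same law in both forests. Marginalizing $(*)$ to the components shows that $\nu_T|_{T'}$ and $\nu_{T'}$ are both within a factor $1+o(1)$ of the product of the cluster laws, uniformly as $\ell\to\infty$. So (4) holds with $\eta$ as small as we wish.

Apply Lemma 4 with $r'$ in place of $r$, and with $C\eta<\gamma$. For $|T|\le r'$, the marginal $\tau_T$ is positive on the support of $\nu_T$. It vanishes elsewhere, because every solution of $H$ satisfies $F(T)$. Thus the $\tau_T$ are exactly consistent probability distributions. For small $\eta$, their energy is at most $E(\mu)+\varepsilon$.

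*Step 4: returning to $\Gamma$.* Represent each variable of $H$ by a $D$-valued variable, read through one fixed digit of its class. For each factor of $H$, introduce fresh copies of the variables of the original factor $c$, carrying its share of $\theta_c$. Require that the fresh tuple lie in $R_c$, that each representative involved lie in the domain of its digit, and that their digits agree.

This relation is preserved by $\mathrm{Pol}(\Gamma)$. By (F4), it can be imposed with auxiliary variables and factors of weight zero, identifying variables to express equality. Call the result $I'$.

A feasible assignment of $I'$ gives a solution of $H$ with the same energy. Conversely, by fixing representatives and witnesses, we can map solutions of $H$ to feasible assignments of $I'$, preserving energy, so that each variable depends on at most $s'$ variables of $H$. The image of $\tau$ has nonnegative marginals on every $r$ variables. These marginals form the required point of $\mathrm{SA}_r$. $\square$

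**Arbitrary outer bounds.** Let $\mathcal M_N$ be the marginal polytope of all subsets of at most $s$ out of $N$ variables. An *outer bound of size $S$* is a set $Q_N\supseteq\mathcal M_N$ of nonnegative vectors that is a linear image of a polyhedron with $S$ inequalities. It is applied to a model on these variables by setting forbidden entries to zero and minimizing the energy. We place no bound on its coefficients.

**Theorem 4.** *Suppose $\mathrm{Pol}(\Gamma)$ has bounded width, and let $Q_N$ have size at most $N^d$, where $d\ge s$. For every model $I$, every $\varepsilon>0$ and all large $N$, some copy of $I$ among the $N$ variables has $Q_N$-value at most $\mathrm{val}_{\mathrm{SA}_{2d+s+1}}(I)+\varepsilon$.*

*Proof.* Call the right-hand side $b$, and assume it is finite. Lemma 4 with $\eta=0$ gives a signed measure $\tau$ on the feasible assignments of $I$. It has nonnegative marginals on every $d$ variables, and $\tau(E-b)=-\varepsilon$. Constants below may depend on $I$, $d$ and $\varepsilon$, but not on $N$.

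Lift each $x\in D^N$ to a point of the polyhedron defining $Q_N$. Let $q_j(x)\ge0$ be its slack in inequality $j$, and let $q_0=1$. Suppose the copy of $I$ on a set $X$ has value at least $b$. LP duality gives $\lambda_j\ge0$, depending on $X$, with
$$E(x_X)-b=\sum_j\lambda_jq_j(x)\qquad\text{whenever }x_X\text{ is feasible.}\tag{5}$$

We first truncate the $q_j$. A *subcube* fixes at most $d$ coordinates. Let $M\le(kN+1)^d$ be the number of subcubes, and put $\delta=1/(NM(N^d+1))$.

For each $j$, delete the points of $D^N$ in rounds. In a round, delete all remaining points where $q_j$ takes its smallest remaining value $t$. Then, as long as the remainder of some subcube is nonempty and has uniform measure below $\delta$, delete that remainder. Set $\tilde q_j=t$ on all points deleted in this round.

We have $0\le\tilde q_j\le q_j$. Each subcube causes at most one early deletion for each $j$. Hence, outside a set of measure $1/N$, all the $\tilde q_j$ equal the $q_j$. At the start of the round that empties a subcube, its remainder has measure at least $\delta$. So the maximum of $\tilde q_j$ on any subcube is at most $1/\delta$ times its mean there.

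Write $\bar q_j(\rho)$ for the mean of $\tilde q_j$ given a partial assignment $\rho$. Fix a small $\eta>0$. For $\rho$ on at most $d$ coordinates, call a set $U$ of at most $n$ other coordinates *biased* if
$$\bar q_j(\rho,u)\notin(1\pm\eta)\,\bar q_j(\rho)\quad\text{for some }u\in D^U.$$
If $\bar q_j(\rho)=0$, no set is biased. Otherwise, the distribution proportional to $\tilde q_j$ on the subcube has relative entropy at most $\log(1/\delta)=O(\log N)$ from uniform. By Pinsker's inequality, its marginal on a biased set has relative entropy at least $2\eta^2k^{-2n}$.

Relative entropy from a product measure is superadditive over disjoint sets. A maximal disjoint family of biased sets thus covers $O_\eta(\log N)$ coordinates, and these coordinates meet every biased set. Let $J_j(T)$ be their union over all $\rho\in D^T$.

A *chain* for $j$ is a sequence of distinct coordinates $v_1,\dots,v_{d+1}$ with $v_t\in J_j(\{v_1,\dots,v_{t-1}\})$ for all $t$. There are $O_\eta(N^d\log^{d+1}N)$ chains in total. A random $n$-set contains a given chain with probability at most $(n/N)^{d+1}$. For large $N$, choose $X$ containing no chain.

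For each $j$, start with $T_j=\emptyset$ and add elements of $X\cap J_j(T_j)$ one at a time while possible. This stops with $|T_j|\le d$. The set $X\setminus T_j$ is then unbiased, so $\bar q_j(a)\in(1\pm\eta)\bar q_j(a_{T_j})$ for all $a\in D^X$.

Average (5) over the extensions of a feasible $a\in D^X$. This gives
$$(1-k^n/N)(E(a)-b)\le\sum_j\lambda_j\bar q_j(a)\le E(a)-b.$$
So $\Phi(a)=\sum_j\lambda_j\bar q_j(a_{T_j})$ is within $O(\eta+1/N)$ of $E(a)-b$ on feasible assignments. Each summand of $\Phi$ is nonnegative and depends on at most $d$ variables, so $\tau(\Phi)\ge0$. For small $\eta$ and large $N$, this contradicts $\tau(E-b)=-\varepsilon$. $\square$

For nonnegative energies, let $\mathrm{gap}(Q)$ be the least finite $\alpha\ge1$ such that $\mathrm{OPT}(I)\le\alpha\,\mathrm{val}_Q(I)$ for all models over $\Gamma$. If there is none, the gap is infinite.

**Theorem 5.** *Let $\Gamma$ be a nonnegative semisimple language with evidence. For every $r\ge\max(3,s)$,*
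$$\mathrm{gap}(\text{Algorithm 1})=\mathrm{gap}(\mathrm{CYCLE})=\mathrm{gap}(\mathrm{SA}_r).$$
*If $\mathrm{Pol}(\Gamma)$ has bounded width, this is the smallest gap of any polynomial-size family of outer bounds. Otherwise all three gaps are infinite.*

*Proof.* The three gaps are nonincreasing from left to right. Without bounded width, (F1) applied to the hard constraints gives an infeasible model for which $\mathrm{SA}_r$ is feasible, so they are all infinite.

With bounded width, suppose $\mathrm{gap}(\mathrm{SA}_r)=\alpha<\infty$. For every $\mu$ with coherent support, Theorem 3 gives $\mathrm{OPT}(I)-\varepsilon\le\alpha(E(\mu)+\varepsilon)$. Such points are dense in the final polytope of Algorithm 1, so its gap is at most $\alpha$. Finally, Theorem 4 shows that outer bounds of size $N^d$ have gap at least $\mathrm{gap}(\mathrm{SA}_{2d+s+1})$, and $\mathrm{SA}_r$ itself has polynomial size. $\square$

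**Related work.** Thapper and Živný [21, 22] showed that, for exact inference, both hierarchies collapse to the relaxation on all triples of variables. Theorem 2 replaces those $\Theta(n^3k^3)$ extra variables by $nk$ inequalities in the original variables. Its proof relies on the deep results of Kolmogorov, Krokhin and Rolínek [11] and Kozik [14]. The monotone measure argument in Lemma 2 follows Barto and Kozik's analysis of semidefinite relaxations [2]; see also [4]. Representing points of LOCAL by graph covers is standard [23]. Nested instances like our $Z\subseteq R$ also appear in recent work of Kozik and Živný [16].

Without hard constraints, Theorem 5 is due to Ghosh and Tulsiani [9] and Chan, Lee, Raghavendra and Steurer [5], and stronger size bounds are known [13]. With hard constraints, tight bounds were known for particular problems such as vertex cover [3, 6]. The sparse lift and the Markov distributions in Theorem 3 follow [6, 7, 9]. Theorem 4 adapts the planting argument of [5], with a truncation in the spirit of [10]. Lemma 3 is an analogue of the Efron–Stein decomposition, and its last step is modelled on Taylor's argument for homotopy groups [20].

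## 6 Examples

**Semisimple languages.** Theorem 5 applies in each of the following cases, with arbitrary nonnegative finite energies of any arity.

- *Binary variables, with any hard constraints.* The only proper congruence of a two-element algebra is equality.
- *Label restrictions, bijections $x_j=\pi(x_i)$, and disjunctions $(x_i=a)\vee(x_j=b)$.* These are preserved by the operation $f(x,y,z)$ that returns $y$ if $y=z$ and $x$ otherwise. If a congruence relates distinct $a$ and $b$, it relates $a=f(c,a,a)$ to $c=f(c,a,b)$ for every $c$. So equality is again the only proper congruence.
- *Ordered labels, when $\mathrm{Pol}(\Gamma)$ is generated by the maximum or by the median.* The threshold partitions are maximal congruences and separate all labels.

**Choice of projection graph.** Implementations often use only some partitions, such as one label against the rest [17, 18]. Sontag and Jaakkola found a protein model where this was not enough. In fact Theorem 2 needs every partition.

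**Theorem 6.** *For every partition $\{A,D\setminus A\}$ into nonempty sets, there is a language for which CYCLE is exact, but the cycle inequalities on the projection graph of all other partitions are not.*

*Proof.* Let $\Gamma$ consist of the hard constraint $[x\in A]\ne[y\in A]$. Fix $a\in A$ and $b\notin A$. Consider the operation that returns $a$ or $b$ according to the side containing most of its arguments, with ties broken by the first argument. It is a WNU polymorphism in every arity $m\ge3$, so CYCLE is exact.

An odd cycle of length $n\ge k^2$ is infeasible. On every edge, mix the uniform distributions on $A\times(D\setminus A)$ and $(D\setminus A)\times A$ equally. This is a point of LOCAL.

A cycle inequality that misses an edge involves only the marginals of a path, so it holds. Any other cycle inequality has at least $n$ terms. Only $\emptyset$, $A$, $D\setminus A$ and $D$ are carried across an edge, so without the given partition every term is positive. Each term is then at least $1/k^2$, and the inequality holds. $\square$

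## 7 Conclusion

For exact inference over a fixed family of potentials, the projected cycle inequalities achieve everything that fixed levels of the linear and semidefinite hierarchies achieve. For semisimple families with evidence and hard constraints of bounded width, they also achieve the best approximation ratio of any polynomial-size outer bound. Both statements concern the worst case over graphs. Larger clusters can still help on individual models.

We have not removed semisimplicity from Theorem 5. It is used only in Step 1 of Theorem 3, to recover a label from its digits. Without it, factors may have to share several digits at once, and the sparse lift no longer applies. Whether the cycle inequalities remain optimal in that case is open.
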